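# Many Experiments, Unpaired Data, and One Inequality: Why Is SplitUP Consistent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider instrumental variable regression when covariates and outcome are measured on different units and the number $m$ of instruments is proportional to the sample size. The main theorem of Schur, Pfister, Ding, Mukherjee and Peters (2026) states that their cross-fold estimator SplitUP is consistent in this regime. We derive the theorem, with the rate $m^{-1/2}$, from one elementary inequality for the inner product of two independent vectors. The inequality is proved by using the theorem's noise assumption three times, and no expansion into signal and noise terms is needed. The same argument gives the sparse version of the theorem and an explicit finite-sample bound.

## 1 Introduction

### 1.1 A Motivating Example

**Unpaired experiments.** Suppose that a centered scalar covariate $X$ has mean $\mu_e$ in experiment $e\in\{1,\dots,m\}$, and that the outcome $Y$ has mean $\beta^*\mu_e$. Each experiment supplies a few measurements of $X$ and, from other units, a few of $Y$. Regressing the averages $\bar Y_e$ on the averages $\bar X_e$ shrinks the effect, because $\bar X_e^2$ overestimates $\mu_e^2$. Splitting the measurements of $X$ into two halves suggests using instead

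$$
\hat\beta=\frac{\sum_e \bar X_e\,\bar Y_e}{\sum_e \bar X_{e,1}\,\bar X_{e,2}}.
$$

For independent experiments, the law of large numbers handles both sums.

**General instruments.** In general, numerator and denominator are still inner products $A^\top B$ of two independent vectors in $\mathbb R^m$, with means $a$ and $b$, say. The coordinates of each vector may now be dependent. All we know is that the variance in every direction is at most some $\sigma^2=O(1/m)$.

**Independent coordinates are the worst case.** If all coordinates were independent with variance $\sigma^2$, then $A^\top B$ would have variance

$$
\sigma^2\big(\|a\|^2+\|b\|^2\big)+m\sigma^4. \tag{1.1}
$$

This is $O(1/m)$ when the means have bounded norm. Lemma A.1 shows that the variance is never larger than (1.1). The reason is that a bound valid in every direction can be applied to $B$ in the random direction $A$, and then to $A$ in fixed directions. This one observation controls both the numerator and the denominator.

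### 1.2 Related work

**The existing proof.** The model, the estimator and the consistency theorem are due to Schur et al. (2026, Theorem 4.7). Theirs is the only earlier proof that we know. It is also a second-moment argument, and it conditions on one factor for one of its remainder terms (their Lemma H.2(iii)). We condition on the whole factor, mean included, which makes the expansion unnecessary. The table compares the two proofs.

| | Schur et al. (2026) | Appendix A.1 |
|---|---|---|
| Expansion of the cross moments | six remainder terms | none |
| Variance calculations | four, using Kronecker products, a trace identity and conditioning | one, using conditioning |
| Weight matrix | passed to the limit | cancels |
| Subtraction of sample means | not analyzed | Cauchy–Schwarz |

**Many weak instruments.** Sample splitting and jackknifing in instrumental variable regression go back to Angrist and Krueger (1995) and Angrist et al. (1999). Bibaut et al. (2023) study a closely related cross-fold estimator for paired data from many experiments. Their analysis of the linear model also separates signal from noise. Ye et al. (2021) remove the bias of the denominator for two-sample summary data.

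**Inner products of random vectors.** Exact formulas for the variance of an inner product are classical (Brown and Rutemiller, 1977), and Lemma A.1 also follows from them. We therefore do not claim the inequality as new. Calculations of this kind underlie high-dimensional mean tests (Chen and Qin, 2010) and estimators of explained variance (Kong and Valiant, 2018).

Our contribution is to reduce the consistency theorem to this inequality and to prove the inequality directly from the noise assumption. None of the results cited above is used in the proofs, which are collected in Appendix A.

## 2 Unpaired Data With Many Instruments

For each $m$, let $(I,X,Y)\in\mathbb R^m\times\mathbb R^d\times\mathbb R$ and $(\tilde I,\tilde X)\in\mathbb R^m\times\mathbb R^d$ be random vectors with

$$
Y=X^\top\beta^*+\varepsilon .
$$

The laws may change with $m$, while $d$ and $\beta^*$ stay fixed. Hidden confounding is allowed, so $\varepsilon$ may depend on $X$. As in Schur et al. (2026, Section 3), all variables have mean zero and finite second moments. The data are $n$ i.i.d. copies of $(I,Y)$ and, independently, $\tilde n$ i.i.d. copies of $(\tilde I,\tilde X)$.

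### 2.1 Setting and assumptions

We write $\|\cdot\|$ for the Euclidean norm and put

$$
\Gamma:=\sqrt m\,\operatorname{Cov}(\tilde I,\tilde X),\qquad Q_m:=\Gamma^\top\Gamma,
$$

$$
\Sigma_{IX}:=\operatorname{Var}\big(\operatorname{vec}(\tilde I\tilde X^\top)\big),\qquad \Sigma_{IY}:=\operatorname{Var}(IY).
$$

An empirical covariance $\widehat{\operatorname{Cov}}(U,V)$ over an index set $F$ can be formed in two ways.

- The *plain* version is $|F|^{-1}\sum_{i\in F}U_iV_i^\top$.
- The *centered* version first subtracts sample means, taken either over $F$ or over the whole sample containing $F$.

Schur et al. state a convention of centering and analyze the plain version. We cover both.

**Assumption 1.** The two systems satisfy $\operatorname{Cov}(\tilde I,\tilde X)=\operatorname{Cov}(I,X)$ and $\mathbb E[\varepsilon\mid I]=0$.

**Assumption 2.** As $m\to\infty$, we have $n/m\to r\in(0,\infty)$ and $\tilde n/m\to\tilde r\in(0,\infty)$. In addition:

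- (i) Assumption 1 holds.
- (ii) $Q_m$ converges to a matrix $Q$.
- (iii) For some $C<\infty$ and all $m$, both $\|\Sigma_{IX}\|_{\mathrm{op}}$ and $\|\Sigma_{IY}\|_{\mathrm{op}}$ are at most $C/m$.
- (iv) If centered covariances are used, then $\sup_m\mathbb E\big[\|I\|^2+\|\tilde I\|^2+\|\tilde X\|^2+Y^2\big]<\infty$.

Together with $Q\succ0$, these are the distributional hypotheses of Schur et al., except that (iv) replaces their bounded fourth moments by second moments. Plain covariances need no such condition. Remark 4.5 explains why, for centered covariances, the moment condition has to refer to norms.

## 3 Identifiability

Assumption 1 gives $\operatorname{Cov}(I,\varepsilon)=0$, and hence

$$
\sqrt m\,\operatorname{Cov}(I,Y)=\sqrt m\,\operatorname{Cov}(I,X)\,\beta^*=\Gamma\beta^*. \tag{3.1}
$$

The observed distributions thus determine $Q_m$ and $Q_m\beta^*$. They determine $\beta^*$ whenever $Q_m$ is invertible.

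## 4 Estimation

Fix $K\ge2$. Partition the $(\tilde I,\tilde X)$-sample, independently of the data, into $K$ folds of equal size, and let $\widehat{\operatorname{Cov}}_k$ be the empirical covariance on fold $k$. The *cross moments*

$$
\begin{aligned}
C_{XX}&:=\frac{m}{K(K-1)}\sum_{h\ne k}\widehat{\operatorname{Cov}}_h(\tilde I,\tilde X)^\top\,\widehat{\operatorname{Cov}}_k(\tilde I,\tilde X),\\
C_{XY}&:=m\,\widehat{\operatorname{Cov}}(\tilde I,\tilde X)^\top\,\widehat{\operatorname{Cov}}(I,Y)
\end{aligned}
$$

estimate $Q_m$ and $Q_m\beta^*$, respectively.

### 4.1 Dense $\beta^*$

Given a positive definite, possibly random, matrix $W_m\in\mathbb R^{d\times d}$, the SplitUP estimator is

$$
\hat\beta(W_m):=\arg\min_{\beta\in\mathbb R^d}\;(C_{XY}-C_{XX}\beta)^\top W_m^{-1}(C_{XY}-C_{XX}\beta).
$$

**Theorem 4.1 (Consistency).** *Let Assumption 2 hold with $Q\succ0$, and let $W_m$ be any sequence of positive definite weight matrices. Then the minimizer is unique with probability tending to one, and*

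$$
\|\hat\beta(W_m)-\beta^*\|=O_p(m^{-1/2}).
$$

*In particular, $\hat\beta(W_m)\overset{p}{\to}\beta^*$.*

This contains Theorem 4.7 of Schur et al. (2026), which also requires $W_m$ to converge and asserts only the last conclusion.

### 4.2 Sparse $\beta^*$

When $Q$ is singular, sparsity can take the place of invertibility. Let $S:=\operatorname{supp}(\beta^*)$ have $s^*\ge1$ elements. For $\lambda_m>0$, let $\hat\beta_{\ell_1}$ be any minimizer of

$$
\tfrac12\big\|W_m^{1/2}(C_{XY}-C_{XX}\beta)\big\|^2+\lambda_m\|\beta\|_1 .
$$

**Assumption 3.** Assumption 2 holds and $W_m\overset{p}{\to}W_0\succ0$. Moreover, there is $\kappa>0$ such that $u^\top QW_0Qu\ge\kappa\|u\|^2$ on the cone $\mathcal C:=\{u:\|u_{S^c}\|_1\le3\|u_S\|_1\}$.

**Theorem 4.2 (Sparse effects).** *Under Assumption 3, every choice $\lambda_m\asymp m^{-1/2}$ gives*

$$
\|\hat\beta_{\ell_1}-\beta^*\|=O_p\big(\sqrt{s^*/m}\big).
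$$

*If $\min_{j\in S}|\beta^*_j|\ge c>0$, then $\{j:|(\hat\beta_{\ell_1})_j|\ge c/2\}=S$ with probability tending to one.*

**Remark 4.3.** This is Theorem 4.8 of Schur et al. (2026). Their proof places the estimation error in $\mathcal C$ by taking the score to be at most $\lambda_m/2$ with probability tending to one. Their bound on the score is $O_p(m^{-1/2})$, the order of $\lambda_m$ itself, so it does not imply this. We avoid that step by showing that an error outside $\mathcal C$ is small as well. Such case distinctions are familiar from oracle inequalities for the Lasso (Bühlmann and van de Geer, 2011, Chapter 6). Error bounds for a penalty proportional to the noise level also appear in Grasmair et al. (2011).

### 4.3 Finite Samples, Averaging and Centering

Keeping track of the constants gives a bound for each fixed $m$. Let $R$ be the largest norm among $\Gamma\beta^*$ and the columns of $\Gamma$, and let $q$ be the smallest eigenvalue of $Q_m$. Put

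$$
\sigma^2:=\frac{C}{\min(n,\tilde n/K)},\qquad v:=2R^2\sigma^2+m\sigma^4. \tag{4.1}
$$

**Proposition 4.4 (Finite-sample bound).** *Use plain covariances, and suppose that Assumption 1 and the bounds in Assumption 2(iii) hold for the given $m$. Let $\alpha\in(0,1)$ and $t:=\sqrt{d(d+1)v/\alpha}$. If $t<q/2$, then with probability at least $1-\alpha$,*

$$
\|\hat\beta(W_m)-\beta^*\|\le\frac{2t}{q}\sqrt{1+\|\beta^*\|^2}.
$$

*The same bound holds if $C_{XX}$ is averaged over any collection of partitions chosen independently of the data.*

The last sentence covers both the Monte Carlo average and the average over all splits in Schur et al. (2026, Section 4.3).

For fixed $d$, $K$ and $C$, and $Q_m\to Q\succ0$, the proposition gives consistency as soon as $\min(n,\tilde n)/\sqrt m\to\infty$. This matches the square-root threshold known for paired data (Chao et al., 2012; Mikusheva and Sun, 2022).

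**Remark 4.5 (The moment condition).** We read "bounded moments" as bounded moments of Euclidean norms, in agreement with the normalization of the instrument in Schur et al. (2026, Section 1.2). The reading is irrelevant for plain covariances. For centered covariances, consistency can fail if one bounds only the individual coordinates of the instrument. Appendix A.4 gives an example.

## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

**Lemma A.1.** *Let $A,B\in\mathbb R^m$ be independent random vectors with means $a,b$ and covariance matrices of operator norm at most $\sigma^2$. Then $\mathbb E\|A\|^2\le\|a\|^2+m\sigma^2$ and*

$$
\mathbb E\big[(A^\top B-a^\top b)^2\big]\le\sigma^2\big(\|a\|^2+\|b\|^2\big)+m\sigma^4.
$$

*Proof.* The hypothesis says that

$$
\mathbb E\big[(u^\top A)^2\big]\le(u^\top a)^2+\sigma^2\|u\|^2\qquad\text{for all }u\in\mathbb R^m, \tag{A.1}
$$

and likewise for $B$. Summing (A.1) over an orthonormal basis gives the first claim. Now apply (A.1) to $B$ with $u=A$, conditionally on $A$, and then to $A$ with $u=b$:

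$$
\begin{aligned}
\mathbb E\big[(A^\top B)^2\big]
&\le\mathbb E\big[(A^\top b)^2\big]+\sigma^2\,\mathbb E\|A\|^2\\
&\le(a^\top b)^2+\sigma^2\|b\|^2+\sigma^2\big(\|a\|^2+m\sigma^2\big).
\end{aligned}
$$

Since $\mathbb E[A^\top B]=a^\top b$, subtracting $(a^\top b)^2$ gives the second claim. ∎

**The cross moments.** Consider plain covariances first. By a *block vector* we mean a column of $\sqrt m\,\widehat{\operatorname{Cov}}_k(\tilde I,\tilde X)$, $\sqrt m\,\widehat{\operatorname{Cov}}(\tilde I,\tilde X)$ or $\sqrt m\,\widehat{\operatorname{Cov}}(I,Y)$.

By (3.1), the mean of a block vector is a column of $\Gamma$ or equals $\Gamma\beta^*$. These means have bounded norm because $\Gamma^\top\Gamma$ converges. A block vector is $\sqrt m$ times an average of at least $\min(n,\tilde n/K)$ i.i.d. vectors whose covariance matrix is $\Sigma_{IY}$ or a diagonal block of $\Sigma_{IX}$. Its own covariance matrix therefore has norm at most $\sigma^2=C/\min(n,\tilde n/K)=O(1/m)$.

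Each entry of $C_{XY}$ is an inner product of two independent block vectors, and each entry of $C_{XX}$ is an average of such products. Lemma A.1 and Chebyshev's inequality give

$$
C_{XX}=Q_m+O_p(m^{-1/2}),\qquad C_{XY}=Q_m\beta^*+O_p(m^{-1/2}). \tag{A.2}
$$

**Centering.** Subtracting sample means changes an empirical covariance by three terms, each a product of two sample means. By Assumption 2(iv), every such mean has expected squared norm $O(1/m)$. Each block vector thus moves by $\sqrt m\,O_p(1/m)=O_p(m^{-1/2})$ in norm. Block vectors have norm $O_p(1)$ by Lemma A.1, so Cauchy–Schwarz shows that (A.2) remains valid.

**The estimator.** By (A.2), $C_{XX}\overset{p}{\to}Q\succ0$. Hence $C_{XX}$ is invertible with probability tending to one, and $C_{XX}^{-1}=O_p(1)$. On this event the nonnegative criterion vanishes exactly at $C_{XX}^{-1}C_{XY}$, whatever the weight matrix. Using (A.2) again,

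$$
\hat\beta(W_m)-\beta^*=C_{XX}^{-1}\big(C_{XY}-C_{XX}\beta^*\big)=O_p(m^{-1/2}).\qquad\blacksquare
$$

### A.2 Proof of Theorem 4.2

Put

$$
G:=W_m^{1/2}C_{XX},\qquad z:=W_m^{1/2}(C_{XY}-C_{XX}\beta^*),\qquad \Delta:=\hat\beta_{\ell_1}-\beta^*.
$$

The proof of (A.2) did not use $Q\succ0$. Hence $\|z\|=O_p(m^{-1/2})$ and $G^\top G\overset{p}{\to}QW_0Q$. With probability tending to one, we therefore have $\|Gu\|^2\ge\frac\kappa2\|u\|^2$ for all $u\in\mathcal C$. We work on this event.

Compare the criterion at $\hat\beta_{\ell_1}$ and at $\beta^*$. Since $\|\beta^*+\Delta\|_1\ge\|\beta^*\|_1-\|\Delta_S\|_1+\|\Delta_{S^c}\|_1$, we obtain

$$
\|G\Delta-z\|^2+2\lambda_m\big(\|\Delta_{S^c}\|_1-\|\Delta_S\|_1\big)\le\|z\|^2. \tag{A.3}
$$

If $\Delta\notin\mathcal C$, the difference in parentheses is at least $\|\Delta\|_1/2$, so $\|\Delta\|\le\|\Delta\|_1\le\|z\|^2/\lambda_m$.

If $\Delta\in\mathcal C$, then (A.3) and $\|\Delta_S\|_1\le\sqrt{s^*}\|\Delta\|$ give

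$$
\tfrac\kappa2\|\Delta\|^2\le\|G\Delta\|^2\le2\|G\Delta-z\|^2+2\|z\|^2\le4\|z\|^2+4\lambda_m\sqrt{s^*}\,\|\Delta\|.
$$

Solving this quadratic inequality and combining the two cases,

$$
\|\Delta\|\le\max\Big\{\frac{\|z\|^2}{\lambda_m},\ \frac{8\lambda_m\sqrt{s^*}}{\kappa}+\sqrt{\frac8\kappa}\,\|z\|\Big\}=O_p\big(\sqrt{s^*/m}\big).
$$

Finally, thresholding at $c/2$ recovers $S$ whenever $\|\Delta\|<c/2$. ∎

### A.3 Proof of Proposition 4.4

Consider the $d\times(d+1)$ matrix

$$
D:=\big[\,C_{XX}-Q_m,\ \ C_{XY}-Q_m\beta^*\,\big].
$$

As in Appendix A.1, each entry of $D$ is an average of errors $A^\top B-a^\top b$ for independent block vectors $A$ and $B$. This remains true if we also average over partitions. By Lemma A.1 and convexity, each entry has second moment at most $v$. Markov's inequality then gives $\|D\|_{\mathrm{op}}\le\|D\|_F\le t$ with probability at least $1-\alpha$.

On this event, the smallest singular value of $C_{XX}$ is at least $q-t>q/2$, and

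$$
\|\hat\beta(W_m)-\beta^*\|=\Big\|C_{XX}^{-1}D\begin{pmatrix}-\beta^*\\1\end{pmatrix}\Big\|\le\frac{2t}{q}\sqrt{1+\|\beta^*\|^2}.\qquad\blacksquare
$$

### A.4 Proof of the Claim in Remark 4.5

Take $d=1$, $K=2$ and $n=\tilde n=2m$. Let $(X,\eta)$ be uniform on the four points $(\pm1,0)$ and $(0,\pm1)$. Independently, let $e_J$ be a uniformly chosen standard basis vector of $\mathbb R^m$. Set

$$
I:=Xe_J+\eta\mathbf 1,\qquad Y:=X,
$$

and give $(\tilde I,\tilde X)$ the law of $(I,X)$. Every coordinate has mean zero and is bounded by one. Since $IX=X^2e_J$, Assumption 2(i)–(iii) holds with $C=1/2$, $Q=1/4$ and $\Gamma=u/2$, where $u:=\mathbf 1/\sqrt m$.

Center each covariance at the means of its own index set. A block vector $A$ then becomes

$$
A-\sqrt m\,\bar I\bar X=A-Tu+o_p(1),\qquad T:=m\,\bar\eta\,\bar X=O_p(1),
$$

where the remainder is measured in norm. We have $u^\top A\overset{p}{\to}1/2$ by (A.1), and $A^\top B\overset{p}{\to}1/4$ for independent block vectors by Lemma A.1. Hence

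$$
\hat\beta=\frac{(\frac12-T_0)(\frac12-T_Y)+o_p(1)}{(\frac12-T_1)(\frac12-T_2)+o_p(1)},
$$

where $T_1$ and $T_2$ belong to the folds, $T_0$ to their union, and $T_Y$ to the outcome sample.

By the central limit theorem, these four variables converge jointly in distribution. Each limit is a product of two independent nondegenerate normal variables, so it has no atoms. The limit of $T_Y$ is independent of the other three. The limit law of $\hat\beta$ therefore has no atoms, and $\hat\beta$ is inconsistent. ∎
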